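\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\coop}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\Next}{{\bigcirc}}
\newcommand{\Until}{\,\mathcal{U}\,}
\newcommand{\Rel}{\,\mathcal{R}\,}
\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\out}{\mathit{out}}
\newcommand{\last}{\mathit{last}}
\newcommand{\RBATL}{RB$\pm$ATL$^{\#}$}
\newcommand{\RAL}{RAL$^{\#}$}
\newcommand{\PNEXP}{\ensuremath{\mathrm{P}^{\mathrm{NEXP}}}}

\title{Model-Checking with a Diminishing Resource:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A resource is diminishing if every action consumes some of it. Alechina and
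Logan showed that such a resource makes model-checking resource-bounded ATL
decidable under imperfect information and perfect recall, and that the problem
is in EXPSPACE for finite bounds written in unary. We give a short proof, in
which a strategy is a finite table subjected to two independent tests. Under
the same assumptions, the proof gives the sharper upper bound \PNEXP. We also
give short proofs of their two PSPACE bounds for perfect information, again
for unary bounds.
\end{abstract}

\section{Introduction}

Resource logics add costs to the actions of Alternating Time Temporal Logic
(ATL) \cite{AHK}, so that one can ask what a coalition achieves on a given
budget; see \cite{survey} for a survey. When actions may produce resources as
well as consume them, verification is hard. Model-checking is undecidable for
Resource Agent Logic (RAL) \cite{BF}. For RB$\pm$ATL it is decidable
\cite{ALNR} but 2EXPTIME-complete \cite{ABDL}. Imperfect information is a
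separate obstacle: together with perfect recall, it makes model-checking
undecidable already for ATL \cite{DT}.

Alechina and Logan \cite{AL} observed that if one resource is consumed by every
action, then a finite budget bounds the length of computations. Their main
theorem is that the resulting logic \RBATL{} can be model-checked in EXPSPACE
under imperfect information and perfect recall, for bounds in unary. Their
proof, the only one we know of, builds a strategy branch by branch. It has a
search procedure for each of Next, Until and Release. Each procedure keeps a
list of open nodes and a list of completed branches, matches new choices
against the completed branches, and reopens those branches when a conflict
arises. Release needs further care, since an action chosen in order to run out
of resources must also be chosen uniformly.

For other bounded classes of strategies, a standard method is to guess a whole
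strategy and then check it. Schobbens \cite{Schobbens} does this for memoryless
strategies, and Vester \cite{Vester} for bounded memory. Bernstein et al.\
\cite{BGIZ} guess exponentially large policies to place finite-horizon
decentralised control in NEXP. More recently, He et al.\ \cite{HMMT} showed
that ATL with uniform memoryless strategies is \PNEXP-complete on succinct
models.

In this paper we show that this method, with the length bound of \cite{AL}, is
all that the theorem needs. Neither ingredient is ours; the contribution is the
shorter proof and the sharper bound that result. The list of completed branches
in \cite{AL} may already take exponential space, so we can as well write down
the strategy on \emph{all} short sequences of states, whether or not they are
reachable or affordable. Uniformity and success then become independent tests
on a fixed table. There is no search invariant to maintain, and no case
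distinction between temporal operators. For unary bounds the argument gives
$\PNEXP\subseteq\mathrm{EXPSPACE}$. No result of \cite{AL} is assumed.

Section~\ref{sec:perfect} defines \RBATL, proves the length bound
(Lemma~\ref{lem:short}), and derives the PSPACE bound of \cite{AL} for perfect
information. Section~\ref{sec:imperfect} proves the main theorem, using only
Lemma~\ref{lem:short}. It ends with an NEXP lower bound, for an unbounded
number of agents, which is independent of that proof. Section~\ref{sec:ral}
derives the PSPACE bound for RAL with a diminishing resource. All the
complexity bounds are for unary budgets.

\section{\RBATL}
\label{sec:perfect}

We recall the logic of \cite{AL}, in notation suited to the proofs.

\begin{definition}
A \emph{model} $M$ consists of finite non-empty sets of agents $\Agt$, states
$S$, actions, and resource types $1,\dots,r$, together with:
\begin{itemize}
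\item a set $\pi(p)\subseteq S$ for each of finitely many propositions $p$;
\item a non-empty set $d(s,a)$ of actions for each state $s$ and agent $a$; for
$A\subseteq\Agt$ we put $D_A(s)=\prod_{a\in A}d(s,a)$;
\item a successor $\delta(s,\tau)\in S$ for each $\tau\in D_{\Agt}(s)$;
\item a vector $c(s,\alpha)\in\mathbb{Z}^r$ for each action $\alpha$ available
at $s$, giving the change in the resources of the agent who performs it.
\end{itemize}
The first resource is \emph{diminishing}: $c_1(s,\alpha)\le -1$ for all such
$s$ and $\alpha$.
\end{definition}

Formulas $\phi$ and objectives $\gamma$ are given by
\[
\phi::=p\mid\neg\phi\mid\phi\vee\phi\mid\coop{A^b}\gamma,
\qquad
\gamma::=\Next\phi\mid\phi\Until\phi\mid\phi\Rel\phi,
\]
where $A\subseteq\Agt$ and the bound $b$ gives each $a\in A$ a vector
$b_a\in\mathbb{N}^r$. A finite sequence $s_1\dots s_j$ of states satisfies
\begin{itemize}
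\item $\Next\phi$ if $j\ge2$ and $\phi$ holds at $s_2$;
\item $\phi\Until\psi$ if, for some $i\le j$, $\psi$ holds at $s_i$ and $\phi$
holds at $s_1,\dots,s_{i-1}$;
\item $\phi\Rel\psi$ if $\psi$ holds at all of $s_1,\dots,s_j$, or, for some
$i\le j$, $\phi$ holds at $s_i$ and $\psi$ holds at $s_1,\dots,s_i$.
\end{itemize}

Write $S^+$ for the set of all non-empty finite sequences of states, and
$S^{\le m}$ for those of length at most $m$. A \emph{strategy} for $A$ is a map
$F$ on $S^+$ with $F(\lambda)\in D_A(\last(\lambda))$. A \emph{trace} for $A$
is any sequence $(s_1,\sigma_1)\dots(s_j,\sigma_j)$ with $j\ge1$ and
$\sigma_i\in D_A(s_i)$. For $\lambda=s_1\dots s_j$, let $F[\lambda]$ be the
trace with $\sigma_i=F(s_1\dots s_i)$. It depends only on the values of $F$ on
prefixes of $\lambda$.

For $\sigma\in D_A(s)$, put $c(s,\sigma)=(c(s,\sigma_a))_{a\in A}$ and
$\out(s,\sigma)=\{\delta(s,\tau):\tau\in D_{\Agt}(s),\ \tau_A=\sigma\}$. The
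balances along a trace are $e_1=b$ and $e_{i+1}=e_i+c(s_i,\sigma_i)$. A trace
of length $j$ is \emph{$b$-maximal} if
\begin{enumerate}
\item[(M1)] $s_{i+1}\in\out(s_i,\sigma_i)$ for all $i<j$, and
\item[(M2)] $e_1,\dots,e_j$ have no negative entry, but $e_{j+1}$ has one.
\end{enumerate}
So the last action is the first that the coalition cannot pay for. The
sequences $\lambda$ starting at $s$ for which $F[\lambda]$ is $b$-maximal form
exactly the set called $\out(s,F,b)$ in \cite{AL}.

Given $A$, $b$ and $\gamma$, call a trace \emph{losing} if it is $b$-maximal
and its sequence of states does not satisfy $\gamma$. A strategy $F$ \emph{wins
from $s$} if there is no $\lambda$ starting at $s$ with $F[\lambda]$ losing.
Then $M,s\models\coop{A^b}\gamma$ iff some strategy for $A$ wins from $s$.
Propositions and Boolean connectives have their usual meaning. If
$A=\emptyset$, no trace is $b$-maximal and the formula is true everywhere, so
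we need only consider modalities with $A\ne\emptyset$.\footnote{One may prefer
to read the empty coalition as the universal path quantifier of CTL. Such
subformulas can be labelled in polynomial time, so no bound changes.}

The model-checking problem asks whether $M,s\models\phi$. We write $N$ for the
length of the input. The model is listed explicitly, and costs may be in
binary. By \emph{unary bounds} we mean that the bounds on the first resource
are in unary; the others may be in unary or binary. As in \cite{AHK}, we label
states with subformulas from the inside out. The Boolean cases are immediate.
What remains is to answer at most $|S|\,|\phi|$ \emph{modal queries}: does
$\coop{A^b}\gamma$ hold at $s$, given the sets of states where the arguments of
$\gamma$ hold?

\begin{lemma}\label{lem:short}
For a modal query, let $m=1+\min_{a\in A}b_{a,1}$. Every losing trace has
length at most $m$. Whether a given trace is losing can be decided in
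polynomial time.
\end{lemma}
\begin{proof}
In a losing trace of length $j$, each $a\in A$ pays for $j-1$ actions, and each
of these lowers its first resource by at least one. Hence $j-1\le b_{a,1}$. To
test a trace, check (M1) in the transition table, compute the balances for
(M2), and read off the truth of $\gamma$ from the given sets of states.
\end{proof}

The rest of this section is not needed for the main theorem. It uses the
familiar correspondence between games of bounded length and alternating
quantifiers \cite{CKS}.

\begin{lemma}\label{lem:alt}
Let $A\subseteq\Agt$, let $s_1\in S$ and $m\ge1$, and let $L$ be a set of
traces for $A$, each of length at most $m$. There is a strategy $F$ with
$F[\lambda]\notin L$ for all $\lambda$ starting at $s_1$ iff
\begin{equation}\label{eq:alt}
\exists\sigma_1\,\forall s_2\,\exists\sigma_2\cdots\forall s_m\,\exists\sigma_m:
\quad\text{no prefix of }(s_1,\sigma_1)\dots(s_m,\sigma_m)\text{ is in }L,
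\end{equation}
where $s_i$ ranges over $S$ and $\sigma_i$ over $D_A(s_i)$, and a trace counts
as a prefix of itself.
\end{lemma}
\begin{proof}
Given $F$, take $\sigma_i=F(s_1\dots s_i)$. Conversely, if \eqref{eq:alt}
holds, choose the witnesses $\sigma_i$ as functions of $s_2,\dots,s_i$ and call
them $F(s_1\dots s_i)$. Give $F$ arbitrary available values elsewhere. A
sequence $\lambda\in S^{\le m}$ starting at $s_1$ is a prefix of one of length
$m$, so $F[\lambda]\notin L$. Longer traces are not in $L$ by assumption.
\end{proof}

\begin{theorem}\label{thm:perfect}
With unary bounds, model-checking \RBATL{} under perfect information is in
PSPACE.
\end{theorem}
\begin{proof}
By the two lemmas, a modal query is equivalent to \eqref{eq:alt}, with $L$ the
set of losing traces and $m\le N$. Evaluate it by nested loops. These store one
trace of length $m$ and run a polynomial-time test on its prefixes.
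\end{proof}

\section{\RBATL{} with imperfect information and perfect recall}
\label{sec:imperfect}

A model now also has an indistinguishability relation $\sim_a$ on $S$ for each
agent $a$. Usually this is an equivalence relation, and related states offer
$a$ the same actions; the upper bound needs neither assumption. Two sequences
are related by $\sim_a$ if they have the same length and are related position
by position. A strategy $F$ for $A$ is \emph{uniform} if
$F(\lambda)_a=F(\lambda')_a$ whenever $a\in A$ and $\lambda\sim_a\lambda'$.

We use the strongly uniform semantics of \cite{AL}:
$M,s\models\coop{A^b}\gamma$ iff a single uniform strategy wins from every
state of
\[
I=\{s'\in S: s'\sim_a s\text{ for some }a\in A\}.
\]
For the weakly uniform semantics, take $I=\{s\}$ in what follows.

Fix a modal query, and let $m$ be as in Lemma~\ref{lem:short}. A \emph{table}
is a map $T$ on $S^{\le m}$ with $T(\lambda)\in D_A(\last(\lambda))$. For
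$\lambda\in S^{\le m}$, the trace $T[\lambda]$ is defined as for strategies.
Algorithm~\ref{alg:table} tries every table.

\begin{algorithm}[ht]
\caption{Deciding $\coop{A^b}\gamma$ at $s$}
\label{alg:table}
\begin{algorithmic}[1]
\For{each table $T$}
\State test (U): $T(\lambda)_a=T(\lambda')_a$ for all $a\in A$ and all
$\lambda\sim_a\lambda'$ in $S^{\le m}$
\State test (W): there is no $\lambda\in S^{\le m}$ starting in $I$ with
$T[\lambda]$ losing
\If{both tests succeed} \Return \textit{true} \EndIf
\EndFor
\State \Return \textit{false}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cost}
With unary bounds, a table occupies $2^{O(N\log N)}$ bits, and both tests take
time $2^{O(N\log N)}$.
\end{lemma}
\begin{proof}
Since $|S|,m\le N$, a table has at most $N^{N+1}$ entries, each of polynomial
size. Test (U) compares pairs of entries. For each $\lambda$, test (W) looks up
at most $m$ entries and applies the test of Lemma~\ref{lem:short}.
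\end{proof}

\begin{lemma}\label{lem:table}
$M,s\models\coop{A^b}\gamma$ iff some table passes both tests.
\end{lemma}
\begin{proof}
If a uniform strategy wins from every state of $I$, its restriction to
$S^{\le m}$ passes both tests. Conversely, let $T$ pass both tests. Extend it
to a strategy that, on long sequences, looks only at the current state:
\[
F(\lambda)=
\begin{cases}
T(\lambda)&\text{if }|\lambda|\le m,\\
T(\last(\lambda))&\text{otherwise.}
\end{cases}
\]
If $\lambda\sim_a\lambda'$, then $|\lambda|=|\lambda'|$ and
$\last(\lambda)\sim_a\last(\lambda')$, so $F$ is uniform by (U). Suppose that
$F[\lambda]$ is losing for some $\lambda$ starting in $I$. Then
$|\lambda|\le m$ by Lemma~\ref{lem:short}, so $F[\lambda]=T[\lambda]$. This
contradicts (W).
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Model-checking \RBATL{} under imperfect information and perfect recall is
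decidable. With unary bounds it is in EXPSPACE, and indeed in \PNEXP.
\end{theorem}
\begin{proof}
There are finitely many tables, so by Lemma~\ref{lem:table} the algorithm
decides every modal query. It holds one table at a time, so with unary bounds
it uses space $2^{O(N\log N)}$ by Lemma~\ref{lem:cost}. Guessing the table
instead shows that modal queries are in NEXP. The labelling procedure runs in
polynomial time with these queries as its oracle.
\end{proof}

This completes the proof of the main theorem. Trying all tables may look
wasteful, so we add that the NEXP bound for a modal query is tight. The
reduction is the usual reading of dependency quantifiers as a team game, due to
Peterson, Reif and Azhar \cite{PRA}.

\begin{proposition}\label{prop:hard}
With unary bounds, and with the number of agents part of the input,
model-checking formulas $\coop{A^b}(\neg p)\Until p$ under imperfect
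information and perfect recall is NEXP-hard.
\end{proposition}
\begin{proof}
The following problem is NEXP-hard (\cite{PRA}; for the clausal form see the
proof of Theorem~3.5 in \cite{LV}). We are given clauses over Boolean variables
$z_1,\dots,z_q$, a number $n<q$, and sets $X_i\subseteq\{1,\dots,n\}$ for
$n<i\le q$. Are there functions $f_i$ such that, for all values of
$z_1,\dots,z_n$, putting $z_i=f_i((z_t)_{t\in X_i})$ satisfies every clause?

Take an agent $0$ and a coalition $A=\{n+1,\dots,q\}$. The states are $s_0$ and
all $(K,t,v,w)$, where $K$ is a clause, $0\le t\le q$, and $v,w\in\{0,1\}$. At
$s_0$, agent $0$ picks a clause $K$, which leads to $(K,0,0,0)$. At
$(K,t-1,v,w)$ with $t\le q$, a value $v'$ for $z_t$ is picked, by agent $0$ if
$t\le n$ and by agent $t$ otherwise. This leads to $(K,t,v',w')$, where $w'=1$
iff $w=1$ or setting $z_t=v'$ satisfies $K$. States with $t=q$ loop, and $p$
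holds exactly at the states $(K,q,v,1)$. An agent who is not picking has the
single action $0$, so the transition table has polynomial size.

Agent $0$ observes the whole state. Agent $i\in A$ recognises $s_0$, and at
$(K,t,v,w)$ observes only $t$ and, if $t\in X_i$, the bit $v$. States are
related by $\sim_i$ when they give the same observation. There is one resource,
every action costs one unit, and $b$ gives each member of $A$ exactly $q+1$
units.

A $b$-maximal trace from $s_0$ thus picks a clause and then all $q$ values. It
meets the objective iff these values satisfy that clause. Two paths from $s_0$
to the turn of agent $i\in A$ are related by $\sim_i$ iff they agree on
$(z_t)_{t\in X_i}$. So a uniform strategy determines functions $f_i$.
Conversely, any functions $f_i$ arise from a uniform strategy: agent $i$
applies $f_i$ if its observations are those of such a path, and plays $0$
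otherwise. The strategy wins from $I=\{s_0\}$ iff the $f_i$ satisfy every
clause for all values of $z_1,\dots,z_n$.
\end{proof}

Besides their EXPSPACE theorem, Alechina and Logan state a count of
$O(|\phi|\,|M|^{k+1})$ steps for their search, where $k$ is the largest bound
on the first resource. We neither use nor claim that estimate. By
Proposition~\ref{prop:hard}, a deterministic algorithm with such a running time
would imply $\mathrm{EXP}=\mathrm{NEXP}$.

\section{\RAL}
\label{sec:ral}

We return to perfect information, with the models and strategies of
Section~\ref{sec:perfect}. An \emph{endowment} $\eta$ gives every agent $a$ a
vector $\eta_a\in\mathbb{N}^r$. Formulas of \RAL{} are evaluated at
\emph{configurations} $(s,\eta)$. They are built from propositions by Boolean
connectives and the modalities $\coop{A}_B^{\downarrow}\gamma$ and
$\coop{A}_B^{\zeta}\gamma$. Here $A,B\subseteq\Agt$, $\zeta$ is an endowment,
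and $\gamma$ is a Next, Until or Release objective. The agents in $A\cup B$ pay
for their actions.

For $\sigma\in D_A(s)$, a \emph{$\sigma$-step} leads from a configuration
$(s,\eta)$ to a configuration $(\delta(s,\tau),\eta')$, where
$\tau\in D_{\Agt}(s)$ and $\tau_A=\sigma$. The new endowment is
$\eta'_a=\eta_a+c(s,\tau_a)$ for $a\in A\cup B$, and $\eta'_a=\eta_a$ for other
agents. It must have no negative entry. A \emph{run} of a trace
$(s_1,\sigma_1)\dots(s_j,\sigma_j)$ from $\eta^1$ is a sequence
$(s_1,\eta^1)\dots(s_j,\eta^j)$ whose $i$th transition is a $\sigma_i$-step. It
is \emph{maximal} if no $\sigma_j$-step leaves $(s_j,\eta^j)$. Objectives are
evaluated on runs as before, with configurations in place of states.

To evaluate a modality at $(s,\eta)$, put $\eta^1=\eta$ for the superscript
$\downarrow$, and $\eta^1=\zeta$ for the superscript $\zeta$. Let $L$ be the
set of traces that have a maximal run from $\eta^1$ falsifying $\gamma$. The
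formula holds iff some strategy $F$ for $A$ has $F[\lambda]\notin L$ for all
$\lambda$ starting at $s$.\footnote{Maximality is not written out in the
definition of \RAL{} outcomes in \cite{AL}. We take it to be intended, as it is
for \RBATL: otherwise the one-element computation would falsify every Next
formula. The proof is unchanged if one also disregards runs that stop only
because an agent of $B\setminus A$ cannot pay.} A trace may have several runs,
since its states need not reveal what the opponents have spent.

The model-checking procedure recurses on the formula, with the obvious Boolean
cases. At a modality with $A\cup B=\emptyset$ it returns true, as no run is
maximal. At any other modality it evaluates \eqref{eq:alt} by nested loops,
with $s_1=s$ and
\[
m=1+\min_{a\in A\cup B}\eta^1_{a,1}.
\]
To test whether a trace of length $j$ is in $L$, it tries all
$\tau_1,\dots,\tau_{j-1}$ with $\tau_i\in D_{\Agt}(s_i)$. For each choice it
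computes the endowments and checks whether these joint actions give a maximal
run of the trace. If they do, it evaluates $\gamma$ on the run by recursive
calls on the arguments of $\gamma$.

\begin{lemma}\label{lem:ralspace}
If the first resource is given in unary, both in the initial endowment and in
the formula, the procedure terminates and uses polynomial space.
\end{lemma}
\begin{proof}
All loops are finite, and the recursion has depth at most $N$. An agent's first
resource can only decrease, stay fixed, or be reset to a value from the input.
So $m\le N$ in every call. Every endowment considered is therefore obtained
from one in the input by at most $N^2$ steps, each changing an entry by less
than $2^N$. Its entries have $O(N)$ bits. A call stores one trace, one sequence
of joint actions, one run, and two truth values per position. This takes
polynomial space, and at most $N$ calls are active at once.
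\end{proof}

\begin{lemma}\label{lem:ralcorrect}
The procedure returns true on $(s,\eta)$ and $\phi$ iff $M,s,\eta\models\phi$.
\end{lemma}
\begin{proof}
We use induction on $\phi$. Only modalities with $A\cup B\ne\emptyset$ need an
argument. Each step lowers the first resource of every agent in $A\cup B$, so
traces in $L$ have length at most $m$. By Lemma~\ref{lem:alt}, the formula is
equivalent to \eqref{eq:alt}. The test for membership in $L$ goes through all
maximal runs of the trace, and by the induction hypothesis it evaluates
$\gamma$ correctly on each.
\end{proof}

\begin{theorem}
Model-checking \RAL{} over maximal runs is in PSPACE when the endowments of the
first resource are given in unary.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:ralspace} and~\ref{lem:ralcorrect}.
\end{proof}

\section{Conclusion}

With a diminishing resource, a strategy that fails does so on a short trace,
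and a uniform table on short sequences always extends to a uniform strategy.
These two facts give the main theorem of Alechina and Logan, and for unary
bounds they sharpen EXPSPACE to \PNEXP. Under perfect information the table can
be replaced by alternating quantifiers, which gives their two PSPACE bounds.
Our procedures are designed for ease of proof, and a search restricted to
reachable histories may well be faster in practice. We have not determined
whether the problem under imperfect information, with nested modalities, is
hard for \PNEXP.

\end{document}
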